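# The Exponent of Exact Mean Computation under Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brill et al. showed that a mean of $k$ time series of length $n$ under dynamic time warping can be computed with $O(n^{2k+1}2^kkd)$ arithmetic operations, where $d$ is the dimension of the elements. We lower the exponent in every dimension and determine it conditionally for $d=1$. The exponent drops to $2k-1$ in general and to $(2-\Omega(1/d))k$ for fixed $d$. It drops to $k+1$ for planar curves with uniform weights, and to $1.686k+O(1)$ for polynomially bounded integer data of arbitrary dimension. For univariate data the method has exponent $k$. We prove that this is optimal for every $k\ge2$, unless formula satisfiability can be decided exponentially faster than by exhaustive search. In high dimension, any exponent below $2k-1$ beats exhaustive search for cliques of size $2k-1$.

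## 1 Introduction

Signals and trajectories that describe the same process often run at different speeds. Dynamic time warping (dtw) compensates for this, and averaging under dtw is a basic step in clustering and classifying such data. Given time series $x^{(1)},\dots,x^{(k)}$ of length at most $n$ with elements in $\mathbb Q^d$, a *mean* is a time series $z$ of any length that minimizes the Fréchet function
$$F_w(z)=\sum_{j=1}^k w_j\operatorname{dtw}(z,x^{(j)})^2 .$$

Brill, Fluschnik, Froese, Jain, Niedermeier, and Schultz [7, Theorem 2] compute a univariate mean with $O(n^{2k+1}2^kk)$ arithmetic operations. They remark that multivariate data cost a further factor $d$. The problem is NP-hard and W[1]-hard with respect to $k$ [11], but these results do not identify the exponent of $n$.

**Our Contributions.** We improve the algorithm of [7] in every dimension (Section 4). The table lists the exponents of $n$ for fixed $k$, ignoring polylogarithmic factors and a polynomial dependence on $d$.

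| Dimension | Data and weights | Exponent (previously $2k+1$) |
|---|---|---|
| any | rational | $2k-1$ |
| any | polynomially bounded integers | $1.686k+O(1)$ |
| fixed $d\ge2$ | rational | $2k-1-\frac{2(k-1)}{\lceil d/2\rceil+2}$ |
| fixed $d\ge2$ | rational, uniform weights | $2k-\frac{2(k-1)}{\lceil d/2\rceil+1}$, which is $k+1$ for $d=2$ |
| $d=1$ | rational | $k$ |

We then show that the last row is best possible (Section 5). For any single $k\ge2$, an $O(n^{k-\varepsilon})$-time algorithm would decide satisfiability of formulas of size $s$ on $m$ variables in time $2^{(1-\varepsilon/k)m}s^{O(1)}$. This holds already for uniform weights and polynomially bounded integers. Finally, we reduce the detection of $(2k-1)$-cliques to computing the mean of $k$ high-dimensional series of linear length (Section 6).

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *time series* is a finite nonempty sequence of elements of $\mathbb Q^d$. It is *univariate* if $d=1$.

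**Definition 1.** A *warping path* for time series $x,y$ of lengths $m,n$ is a sequence of index pairs that leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The value $\operatorname{dtw}(x,y)^2$ is the minimum of $\sum_{(i,t)\in p}\|x_i-y_t\|^2$ over all warping paths $p$.

> **Weighted DTW-Mean**
> **Input:** Time series $x^{(1)},\dots,x^{(k)}$ of lengths $n_1,\dots,n_k\le n$ and rational weights $w_1,\dots,w_k>0$.
> **Task:** Compute a mean and its value $F^*=\min_z F_w(z)$.

DTW-Mean is the case of uniform weights, which we scale to $w_j=1$. We assume $k,n\ge2$. As in [7], we count arithmetic operations, including comparisons, unless stated otherwise. The notation $\tilde O$ hides a factor $(2+\log n)^k(k\log n)^{O(1)}$.

**Definition 2.** Let $\ell\le h$ (coordinatewise) be points of the grid $[n_1]\times\dots\times[n_k]$. The *box* $[\ell,h]$ *contains* the elements $x^{(j)}_t$ with $j\in[k]$ and $\ell_j\le t\le h_j$. A *chain* is a sequence of boxes $[\ell^1,h^1],\dots,[\ell^m,h^m]$ such that

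- $\ell^1=\mathbf 1=(1,\dots,1)$ and $h^m=(n_1,\dots,n_k)$, and
- $\ell^{i+1}-h^i\in\{0,1\}^k$ for all $i<m$.

Let $W$, $S$, and $Q$ be the sums of $w_j$, $w_jx^{(j)}_t$, and $w_j\|x^{(j)}_t\|^2$ over the elements of a box. The *cost* of the box is
$$\sigma(\ell,h)=\min_\mu\sum_{j=1}^k w_j\sum_{t=\ell_j}^{h_j}\|x^{(j)}_t-\mu\|^2=Q-\frac{\|S\|^2}{W}.\tag{1}$$
The minimum is attained at its *center* $S/W$. The cost of a chain is the sum of the costs of its boxes.

Choosing warping paths between a series $z$ and all inputs is the same as choosing a chain: the $i$-th box contains the elements aligned with $z_i$. Hence $F^*$ is the least cost of a chain, and the centers of an optimal chain form a mean. This observation also underlies [7].

## 3 Earlier Results in the Literature

### 3.1 Hardness

Bulteau, Froese, and Niedermeier [11] excluded running times $f(k)n^{o(k)}$ under the Exponential Time Hypothesis. Buchin, Driemel, and Struijs [9] did the same for a wider class of objectives. A refutation of that hypothesis was announced in 2026 [21].

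Our univariate bound rests on the satisfiability of general formulas. In particular, it follows from the hypothesis that CNF-SAT with unrestricted clause width has no algorithm with running time $(2-\varepsilon)^m s^{O(1)}$. Kundu et al. [17] list this hypothesis among those not known to be ruled out.

Quadratic conditional lower bounds for the dtw-distance appear in [1, 8]. Bounds with exponent $k$ are known for the longest common subsequence [1] and the edit distance median [16] of $k$ strings.

Our reduction borrows several ideas. Sliding lists of normalized gadgets come from [1, 8], and recursive gate gadgets from [2, 3]. Our patterns are subsequences with gap constraints, as studied in [14]. The reduction in [11] already uses periodic separators and an alignment problem whose column cost is the variance.

### 3.2 Exact Algorithms

The later works [10, 11, 15] all quote the bound of [7] for the unrestricted problem. Polynomial-time algorithms are known when the inputs and the mean are binary [7, 22], and when the dimension and the length of the mean are constant [10].

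We start from the recurrence of [7]. Treating a segmentation cost as a function of the last segment's value is familiar from changepoint detection [18]. We combine this with multidimensional divide-and-conquer [6], random sampling [13], and ray shooting [12, 19]. The algorithm for integer data uses the split-and-list idea [25] and the sorted groups of [24].

## 4 Faster Exact Algorithms

### 4.1 Thin Boxes

A box $[\ell,h]$ is *thin* if $\ell_j=h_j$ for some $j$. A chain is *strict* if $\ell^{i+1}\ne h^i$ for all $i$. A strict chain has at most $kn$ boxes. Strictness is already used in [7], and thinness saves a further factor $n$.

**Lemma 1.** *Some optimal chain is strict and consists of thin boxes.*

*Proof.* Start from any chain and apply the following two rules.

- Suppose $\ell^{i+1}=h^i$. If box $i+1$ is a single grid point, delete it. Otherwise, increase $\ell^{i+1}_j$ by one for some $j$ with $\ell^{i+1}_j<h^{i+1}_j$.
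- If $[\ell,h]$ is not thin, replace it by $[\ell,\ell]$ and $[\ell+\mathbf 1,h]$.

Both rules produce a chain, and by (1) neither increases the cost. The first rule decreases the total number of elements in all boxes, counted with multiplicity. The second preserves this total and increases the number of boxes, which the total bounds. So the process ends in a strict chain of thin boxes. There are finitely many such chains, and a cheapest one is optimal. ∎

Define two tables on the grid by $D[\mathbf 1]=0$ and
$$D[\ell]=\min_{e\in\{0,1\}^k\setminus\{0\}}C[\ell-e]\quad(\ell\ne\mathbf 1),\qquad C[h]=\min_{\ell\le h}\bigl(D[\ell]+\sigma(\ell,h)\bigr).\tag{2}$$
Entries outside the grid are $\infty$. By Lemma 1 we have $C[n_1,\dots,n_k]=F^*$, whether the last minimum ranges over all boxes or only over thin ones. Backtracking yields a mean.

Each entry of $D$ needs only $O(k)$ operations. Indeed, let $e_j$ be the $j$-th unit vector, and maintain $E_0=C$ and $E_j[\ell]=\min(E_{j-1}[\ell],E_{j-1}[\ell-e_j])$. Then $D[\ell]=\min_jE_{j-1}[\ell-e_j]$. The work therefore lies in computing $C$.

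### 4.2 Rational Data

A *paraboloid* is a nonnegative function $f(\mu)=W_f\|\mu\|^2-2\langle S_f,\mu\rangle+Q_f$ with $W_f>0$. In a *batch* of size $N$, we are given two lists $\mathcal A,\mathcal B$ with $N$ paraboloids in total. For every $b\in\mathcal B$, we seek an $a\in\mathcal A$ that minimizes
$$\operatorname{val}(a,b)=\min_\mu\,(a+b)(\mu)=Q_a+Q_b-\frac{\|S_a+S_b\|^2}{W_a+W_b}.$$

We use the following result on ray shooting ([19], see also [12, Section 2]), with degeneracies removed by the usual symbolic perturbation.

> Fix $e\ge3$. Given an intersection of at most $N$ halfspaces in $\mathbb R^e$ and at most $N$ rays starting in its interior, one can find a first bounding hyperplane hit by each ray with $N^{2-2/(\lfloor e/2\rfloor+1)}\log^{O(1)}N$ operations in total.

**Lemma 2.** *Fix $d\ge2$. A batch can be solved with $N^{2-2/(\lceil d/2\rceil+2)}\log^{O(1)}N$ operations. If the coefficients $W_f$ take at most $s$ distinct values, then $sN^{2-2/(\lceil d/2\rceil+1)}\log^{O(1)}N$ operations suffice.*

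*Proof.* Associate with $a\in\mathcal A$ the halfspace of all $(S,W,\rho,\zeta)\in\mathbb R^{d+3}$ satisfying
$$Q_aW_a-\|S_a\|^2-2\langle S_a,S\rangle+Q_aW+W_a\rho+\zeta\ge0.$$
Associate with $b\in\mathcal B$ the ray
$$\bigl(S_b,\;W_b,\;Q_b-\tau,\;(Q_b-\tau)W_b-\|S_b\|^2\bigr),\qquad\tau\ge-1.$$
Along this ray, the left-hand side of the inequality equals $(W_a+W_b)(\operatorname{val}(a,b)-\tau)$. Since $\operatorname{val}\ge0$, the ray starts in the interior of all halfspaces. A first hyperplane that it hits belongs to a minimizing $a$. Taking $e=d+3$ gives the first bound.

For the second bound, group both lists by $W_f$ and treat each pair of groups separately. Now $W=W_a+W_b$ is constant. In $\mathbb R^{d+1}$, use the halfspaces
$$Q_a-\frac{\|S_a\|^2+2\langle S_a,S\rangle}{W}+\rho\ge0$$
and the rays $(S_b,\;Q_b-\|S_b\|^2/W-\tau)$ with $\tau\ge-1$. Along a ray, the left-hand side equals $\operatorname{val}(a,b)-\tau$. The subproblems have size at most $N$ each and at most $sN$ in total. The exponent for $e=d+1$ is at least one, so the bound follows. ∎

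**Lemma 3.** *For $d=1$, a batch can be solved with $O(N\log^2N)$ operations in expectation. The output is always correct.*

*Proof.* Two distinct parabolas meet at most twice. Hence the lower envelope of $r$ parabolas has at most $2r-1$ pieces, and two envelopes can be merged in linear time.

Compute the lower envelope of $\mathcal A$. Its pieces are pairs $\pi=(I,a)$, where the intervals $I$ are closed and have disjoint interiors. Put $v(\pi,b)=\min_{\mu\in I}(a+b)(\mu)$. A piece minimizing $v(\cdot,b)$ supplies an $a$ minimizing $\operatorname{val}(\cdot,b)$.

We find the best piece for every $b$ within any left-to-right list $\mathcal P$ of pieces. This is trivial if $|\mathcal P|=1$. Otherwise, keep the first piece, keep each other piece independently with probability $1/2$, and recurse on the sample. Let $\tau_b$ be the best value found for $b$.

Call $(\pi,b)$ with $\pi\in\mathcal P$ a *conflict* if $v(\pi,b)<\tau_b$. It suffices to list all conflicts. If $b$ has at least $i$ conflicts, then its $i$ best pieces were all discarded, which has probability at most $2^{-i}$. So the expected number of conflicts is at most $N$.

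Build a balanced binary tree with leaves $\mathcal B$. At each node $u$, compute the lower envelope $f_u$ of the functions $b-\tau_b$ below $u$. This takes $O(N\log N)$ operations.

Then compute, from the root down, the list of pieces $(I,a)\in\mathcal P$ with $\min_I(a+f_u)<0$. The list of $u$ is a sublist of its parent's list (of $\mathcal P$ for the root). One simultaneous scan of that list and $f_u$ finds it. A piece is listed at $u$ exactly if it conflicts with a leaf below $u$. Thus the leaves report the conflicts, and each conflict accounts for $O(\log N)$ list entries.

One level of the recursion therefore takes $O(N\log N)$ operations in expectation, and the expected depth is $O(\log N)$. Every comparison concerns algebraic numbers of bounded degree that are defined by a bounded number of input coefficients. It can be decided with $O(1)$ arithmetic operations. ∎

We can now prove the first main result.

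**Theorem 1.** *Weighted DTW-Mean can be solved with the following numbers of arithmetic operations.*

1. *For every $d$: $O(k^3n^{2k-1}+k^2n^2d)$.*
2. *For fixed $d\ge2$: $\tilde O\bigl(n^{2k-1-2(k-1)/(\lceil d/2\rceil+2)}\bigr)$.*
3. *For fixed $d\ge2$ and uniform weights: $\tilde O\bigl(n^{2k-2(k-1)/(\lceil d/2\rceil+1)}\bigr)$.*
4. *For $d=1$: $\tilde O(n^k)$ in expectation.*

*Proof.* We evaluate (2) over thin boxes. For part 1, precompute the prefix sums of each series and of its squared norms, together with all inner products between prefix sums. This takes $O(k^2n^2d)$ operations. Afterwards, (1) takes $O(k^2)$ operations per box, and there are at most $kn^{2k-1}$ thin boxes.

For the other parts, we partition the thin boxes into batches. Build a balanced binary tree on each $[n_j]$. For a leaf $t$, put $L=H=\{t\}$. For an inner node, let $L$ and $H$ be the index sets of its left and right child. Every pair $\ell_j\le h_j$ lies in $L\times H$ for exactly one node.

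A *cell* consists of one node from each tree, including at least one leaf and at least one inner node. Let $\mathbf L$ and $\mathbf H$ be the products of the corresponding sets $L$ and $H$. Every thin box with $\ell\ne h$ satisfies $(\ell,h)\in\mathbf L\times\mathbf H$ for exactly one cell. Conversely, every such pair defines a thin box.

Let $m$ be the largest point of $\mathbf L$. For $\ell\in\mathbf L$ and $h\in\mathbf H$, define
$$a_\ell(\mu)=D[\ell]+\sum_jw_j\sum_{t=\ell_j}^{m_j}\|x^{(j)}_t-\mu\|^2,\qquad b_h(\mu)=\sum_jw_j\sum_{t=m_j+1}^{h_j}\|x^{(j)}_t-\mu\|^2.$$
These are paraboloids, and prefix sums give their coefficients in $O(k)$ operations. Moreover, $\operatorname{val}(a_\ell,b_h)=D[\ell]+\sigma(\ell,h)$. So each cell is a batch.

Visit the grid in lexicographic order. On reaching $h$, compute $D[h]$ and solve every cell for which $h$ is the smallest point of $\mathbf H$. All points of $\mathbf L$ precede $h$, so their $D$-values are known. At this moment all cells with $h\in\mathbf H$ have been solved. Hence $C[h]$ is the minimum of their answers for $h$ and of $D[h]+\sigma(h,h)$.

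A cell includes a leaf, so its size $|\mathbf L|+|\mathbf H|$ is at most $n^{k-1}$. A grid point lies in $\mathbf L\cup\mathbf H$ for at most $(2+\log n)^k$ cells, so the sizes sum to $\tilde O(n^k)$. A batch algorithm with exponent $\gamma\ge1$ thus gives a total of $\tilde O(n^{k+(k-1)(\gamma-1)})$.

Parts 2 and 4 follow from Lemmas 2 and 3. For uniform weights, all coefficients $W_f$ lie in $[kn]$, and the second bound of Lemma 2 gives part 3. ∎

### 4.3 Integer Data of Arbitrary Dimension

The savings in parts 2 and 3 vanish as $d$ grows. For integer data, they can be made independent of $d$.

Let $\omega\ge2$ be such that $\nu\times\nu$ matrices can be multiplied with $O(\nu^\omega)$ operations. The min-plus product of $\nu\times\nu$ matrices with entries in $\{-M,\dots,M,\infty\}$ can then be computed in time $M\nu^\omega\log^{O(1)}(M\nu)$ [5].

**Theorem 2.** *If all coordinates and weights are integers of absolute value at most $U$, then Weighted DTW-Mean can be solved exactly with $n^{(1+\omega)k/2}(kndU)^{O(1)}$ bit operations.*

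*Proof.* We evaluate (2) over all boxes. Every grid point can be reached by at most $kn$ single-point boxes, so all table entries are at most $(kndU)^{O(1)}$. Their denominators divide $(knU)!$, so they have $(kndU)^{O(1)}$ bits.

The *level* of a grid point $h$ is $\sum_jw_jh_j\le knU$. We process the levels in increasing order and handle single-point boxes directly. It suffices to solve the following task for each pair of levels $\alpha<\beta$: for every $h$ of level $\beta$, minimize $D[\ell]+\sigma(\ell,h)$ over all $\ell\le h$ of level $\alpha$. All these boxes have the same total weight $W=\beta-\alpha+\sum_jw_j$.

Put $S(h)=\sum_jw_j\sum_{t\le h_j}x^{(j)}_t$, and define $Q(h)$ likewise with squared norms. By (1),
$$W\bigl(D[\ell]+\sigma(\ell,h)\bigr)=f(\ell)+2\langle S(\ell-\mathbf 1),S(h)\rangle+WQ(h)-\|S(h)\|^2,$$
where $f(\ell)=WD[\ell]-WQ(\ell-\mathbf 1)-\|S(\ell-\mathbf 1)\|^2$. The last two terms do not depend on $\ell$.

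Split each grid point after coordinate $\lceil k/2\rceil$, writing $h=(h',h'')$. Accordingly, $S(h)=S'(h')+S''(h'')$. Define
$$X[h',\ell]=\lfloor f(\ell)\rfloor+2\langle S(\ell-\mathbf 1),S'(h')\rangle,\qquad Y[\ell,h'']=2\langle S(\ell-\mathbf 1),S''(h'')\rangle,$$
except that $X[h',\ell]=\infty$ if $\ell'\not\le h'$, and $Y[\ell,h'']=\infty$ if $\ell''\not\le h''$. The finite entries are integers of absolute value $(kndU)^{O(1)}$.

We must minimize the integer $X[h',\ell]+Y[\ell,h'']$ plus the fractional part of $f(\ell)$. Sort the points of level $\alpha$ by this fractional part. The first point that minimizes the integer is then optimal.

Let $\nu=n^{\lceil k/2\rceil}$, and cut the sorted list into at most $\nu$ consecutive groups of size at most $\nu$. One min-plus product per group gives the least integer within that group for all $h$. For each $h$, scan the first group that attains the overall minimum. The total time is $(\nu^{1+\omega}+\nu^3)(kndU)^{O(1)}$, which is within the claimed bound. ∎

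Two remarks are in order.

- Taking $\omega=2.372$ [4] gives the exponent $1.686k+O(1)$. The recently announced bound of $9/4$ on the matrix multiplication exponent [20] gives $1.626k+O(1)$.
- In Theorem 1, as in [7], exact table entries may have long denominators. Rounding each $C[h]$ up to a multiple of $\delta/(kn)$ changes the result by at most $\delta$. For fixed $k$, polynomially bounded integer inputs, and $\delta=n^{-O(1)}$, the algorithm of part 4 then uses only $O(\log n)$-bit numbers.

## 5 A Tight Lower Bound for Univariate Data

We reduce from the following problem, whose case $k=2$ is the Formula-Pair problem of [2]. Formulas have binary AND and OR gates and literals at the leaves.

> **$k$-Formula**
> **Input:** A formula $\Phi$ of depth $\Delta$ whose variables are split into $k$ groups, and for each group $j$ a list $A_j$ of $N$ assignments.
> **Question:** Does some $(a_1,\dots,a_k)\in A_1\times\dots\times A_k$ satisfy $\Phi$?

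**Theorem 3.** *Fix $k\ge2$. An instance of $k$-Formula can be transformed in time $\tilde O(n)$ into a number $\theta$ and a univariate DTW-Mean instance with $k$ series, maximum length $n=O(9^\Delta N)$, and integer elements in $[0,2n^7]$. Yes-instances have $F^*\le\theta$, and no-instances have $F^*\ge\theta+2/k$.*

*Consequently, if DTW-Mean can be solved on such instances in time $O(n^{k-\varepsilon})$ with $0<\varepsilon<1$, then satisfiability of formulas of size $s$ on $m$ variables can be decided in time $2^{(1-\varepsilon/k)m}s^{O(1)}$.*

The proof has two ingredients. The first is that DTW-Mean expresses a sum-of-pairs alignment problem exactly, while the lengths grow only by a factor depending on $k$.

An *alignment* of $k$ sequences of positive numbers inserts *gaps*, of value zero, so that all sequences have equal length. Its *score* is the sum of $\sum_{j<j'}v_jv_{j'}$ over its columns $v$.

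**Lemma 4.** *Let $\eta=1/(4k)$, $R=64k^3$, and $H>0$. Let $s^{(1)},\dots,s^{(k)}$ be sequences with entries in $[H,(1+\eta)H]$. Obtain $x^{(j)}$ from $s^{(j)}$ by inserting a run of $R$ zeros before, between, and after the entries. Then, for uniform weights,*
$$F^*=\frac{k-1}{k}\sum_{j,t}\bigl(s^{(j)}_t\bigr)^2-\frac2k\cdot(\text{maximum score of an alignment}).$$

*Proof.* By scaling, assume $H=1$. Call the nonzero elements *spikes*. For a column $v$ with average $\bar v$, let
$$g(v)=\sum_j(v_j-\bar v)^2=\sum_jv_j^2-\frac1k\Bigl(\sum_jv_j\Bigr)^2=\frac1k\sum_{j<j'}(v_j-v_{j'})^2.\tag{3}$$
The claim says that $F^*$ is the minimum of $\sum_vg(v)$ over all alignments.

"$\le$": Given columns $v^1,\dots,v^m$, take $z=(0,\bar v^1,0,\dots,0,\bar v^m,0)$. Align each spike with the average of its column. Each run of zeros must then cover a stretch of $z$ that begins with a zero. Align the whole run with this zero, and align its last element also with the rest of the stretch. The total cost is $\sum_ig(v^i)$.

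"$\ge$": Fix an optimal chain. Call a box *high* if its center exceeds $\eta$, and *low* otherwise. A box with $W$ elements contains at most $k+W/R$ spikes, each smaller than 2. For a high box this gives $\eta W<2k+2W/R\le2k+\eta W/2$, and hence $W<16k^2$.

We claim that every run of zeros meets a low box. Otherwise it meets more than $R/(16k^2)=4k$ consecutive high boxes. Take $4k$ consecutive ones. Each contains a zero and a spike, so each costs at least $1/2$. Together they contain fewer than $R$ elements, and therefore at most one spike per series. Merging them gives one box of cost at most $k(1+\eta)^2<2k$. This contradicts optimality.

A *block* is a maximal sequence of consecutive high boxes. If a block contained two spikes of one series, then it would include every box meeting a run between them. By the claim, a block thus contains at most one spike per series. Let $v$ be the column formed by these spikes, with gaps for the other series.

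The block costs at least $g(v)$. To see this, let $v(B)$ be the column formed by the spikes in a box $B$ of the block. Since $B$ has at least $k$ elements, (1) and (3) show that it costs at least $g(v(B))$. Whenever $v_j>v_{j'}$, a box $B$ containing the spike $v_j$ satisfies $v_j(B)-v_{j'}(B)\ge v_j-v_{j'}$. The last expression in (3) now gives $\sum_Bg(v(B))\ge g(v)$.

List the columns of all blocks in order. We turn this list into an alignment in two steps.

- If a spike occurs in several columns, replace all occurrences but the first by gaps. Charge each replacement to the low box immediately preceding the block concerned. This box contains the spike, since the boxes containing an element are consecutive.
- If a spike occurs in no column, insert at a suitable position a column containing only this spike. Charge it to any box containing the spike. Such a box is low.

By (3), each replacement or insertion increases $\sum g$ by at most $(1-1/k)(1+\eta)^2$. This is at most $(1-\eta)^2$, because
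$$\frac{(1-\eta)^2}{(1+\eta)^2}\ge(1-\eta)^4\ge1-\frac1k.$$
A spike contributes at least $(1-\eta)^2$ to the cost of a low box containing it. No box is charged twice for the same spike. So the alignment has $\sum g\le F^*$. ∎

The second ingredient evaluates formulas by pattern matching. A *pattern* is a word over $\{\circ,\mathtt 1,\bullet\}$ that begins and ends with $\bullet$. A *placement* deletes some of the symbols $\circ$ and writes the remaining word on consecutive integers. The pattern *occurs* in $T\subseteq\mathbb Z$ if some placement puts every $\bullet$ into $T$. In the rest of this section, half-open intervals are sets of integers.

**Lemma 5.** *Let $\lambda=2\cdot9^{\Delta+1}$. There are sets $T_j(a_j)\subseteq[0,\lambda)$ for $j<k$ and patterns $P(a_k)$ of length at most $\lambda$, each computable in $O(\lambda)$ steps, with the following properties for all $a_1,\dots,a_k$.*

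1. *The sets $T_1(a_1),\dots,T_{k-1}(a_{k-1})$ are pairwise disjoint.*
2. *$P(a_k)$ occurs in their union $T$ if and only if $(a_1,\dots,a_k)$ satisfies $\Phi$.*
3. *Some placement of $P(a_k)$ within $[0,\lambda)$ puts all but at most one $\bullet$ into $T$.*

*Proof.* By replacing subformulas $\Psi$ with $\Psi\wedge\Psi$, assume that all leaves have depth $\Delta$. For a subformula of height $i$, we construct sets and patterns of *width* $b=2\cdot9^i$. This means that the sets lie in $[0,b)$, and that the pattern has length at most $b$ and occurs in $[0,b)$. They will satisfy properties 1 and 2 for this subformula.

*Leaves.* Sets that are not mentioned are empty.

- For a literal of group $j<k$, the pattern is $\bullet$. Put $T_j=\{0\}$ if the literal is true.
- For a literal of group $k$, put $T_1=\{0\}$. The pattern is $\bullet$ if the literal is true and $\bullet\bullet$ otherwise.

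*Gates.* Let the children have width $b$, unions $T',T''$, and patterns $P',P''$. Define five *slots* $[2ib,(2i+1)b)$ for $0\le i\le4$, and put
$$P=P'\;\mathtt 1^{\,b}\,\circ^{2b-2}\,P''.$$
Its length is less than $5b$.

Let $T$ be any subset of the union of the slots. In an occurrence of $P$ in $T$, all symbols $\bullet$ of $P'$ lie in one slot, since different slots are more than $b$ apart. The same holds for $P''$. The possible distances from the end of $P'$ to the start of $P''$ are $b+1,\dots,3b-1$. Two slot positions have such a distance exactly if their slots are adjacent. Therefore $P$ occurs in $T$ if and only if, for some $i$, the pattern $P'$ occurs in the part of $T$ in slot $i$ and $P''$ occurs in the part in slot $i+1$. In particular, $P$ occurs in $[0,9b)$.

Fill the slots with translated copies of the following sets:
$$\text{AND: }(T',\,T'',\,\emptyset,\,\emptyset,\,\emptyset),\qquad\text{OR: }(T',\,[0,b),\,\emptyset,\,[0,b),\,T'').$$
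Copied points keep their index $j$, and full slots are assigned to $T_1$. Properties 1 and 2 follow.

*Normalization.* Apply the gate construction once more, with $P'=\bullet$ and with $P'',T''$ belonging to $\Phi$. This time fill the slots with $([0,b),\,T'',\,\emptyset,\,[0,b),\,\emptyset)$. Only slots 0 and 1 can give an occurrence, so property 2 is preserved. Placing $P'$ in slot 2 and $P''$ in slot 3 proves property 3. ∎

*Proof of Theorem 3.* We build $k$ words over $\{\circ,\mathtt 1,\bullet,\#\}$, turn them into numbers, and apply Lemma 4.

*The words.* Let $p=3\lambda$. Each assignment receives a *gadget*.

- For $a\in A_j$ with $j<k$, the gadget has positions $0,\dots,p-1$. It has $\#$ at position 0, the symbol $\bullet$ at position $1+t$ for each $t\in T_j(a)$, and $\mathtt 1$ elsewhere.
- For $a\in A_k$, the gadget is $\#\,\circ^{\lambda}P(a)\,\circ^{p}$. Its length is less than $2p$. By deleting symbols $\circ$, we can shorten it to length $p$ and realize any placement of $P(a)$ within $[0,\lambda)$, shifted by one.

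*Core* $j$ consists of $k-j+1$ repetitions of the list of gadgets of $A_j$, followed by one $\#$. Let $m_1$ be the length of core 1. *Word* $j$ is core $j$ with $(j-1)m_1$ symbols $\circ$ added on each side. Its length $m_j$ is $O(9^\Delta N)$.

*The numbers.* A *pair* of an alignment consists of two symbols in the same column. There are at most $\Pi=\sum_{j<j'}m_j$ pairs. Put $Z=\Pi+4k$ and $H=Z^7$.

Give the symbols $\circ,\mathtt 1,\bullet,\#$ the *values* $0,1,Z^2,Z^3$. Obtain $s^{(j)}$ from word $j$ by replacing each symbol with $H$ plus its value. Lemma 4 applies and yields time series of maximum length $n=O(9^\Delta N)$. Since $Z\le n$, their elements are at most $2n^7$.

For an alignment, let $c_0$ be the number of pairs, and let $c_1$ be the sum of both values over all pairs. Let $c_{\#\#}$, $c_{\#\bullet}$, and $c_{\bullet\bullet}$ count the pairs of the indicated types. Then
$$\text{score}=H^2c_0+Hc_1+Z^6c_{\#\#}+Z^5c_{\#\bullet}+Z^4c_{\bullet\bullet}+\rho,\qquad0\le\rho<Z^4.$$
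There are fewer than $Z$ pairs, so each of the coefficients $H^2,H,Z^6,Z^5,Z^4$ exceeds the sum of all later terms. The five counts therefore take lexicographic precedence.

Call a column *full* if it has no gap. The first three counts are bounded as follows.

- We have $c_0\le\Pi$.
- We have $c_1\le(k-1)V$, where $V$ is the total value of all symbols. Equality holds exactly if all symbols other than $\circ$ lie in full columns.
- We have $c_{\#\#}\le Y$, where $Y=\sum_{j<j'}(\text{number of }\#\text{ in word }j')$. Equality holds exactly if, for all $j<j'$, every $\#$ of word $j'$ is paired with a $\#$ of word $j$.

Let $M$ be the number of symbols $\bullet$ in word $k$, and put
$$\Theta=H^2\Pi+H(k-1)V+Z^6Y+Z^4(M-N+1).$$
We show that a score of at least $\Theta$ is attainable exactly for yes-instances. Scores are integers, so Lemma 4 then gives the threshold $\theta$ and the gap $2/k$.

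*A satisfying tuple gives score at least $\Theta$.* Let $(a_1,\dots,a_k)$ satisfy $\Phi$. We will shorten every gadget of word $k$ to length $p$.

Core $j$ lists $A_j$ cyclically and has $N$ more gadgets than core $j+1$. For $j=k-1,\dots,1$, we can therefore position core $j+1$ within core $j$, at an offset divisible by $p$, so that the gadget of $a_k$ lies over a gadget of $a_j$.

Use an occurrence for the gadget of $a_k$, and use property 3 of Lemma 5 for the other gadgets of word $k$. This gives $c_{\bullet\bullet}\ge M-N+1$.

Write all words contiguously at these offsets, and then give each deleted $\circ$ a column of its own. Because of the padding, every column used by word $j$ is also used by word $j+1$. Hence $c_0=\Pi$. All symbols other than $\circ$ lie in the columns of word 1, which are full, so $c_1=(k-1)V$. The cores are nested at offsets divisible by $p$, so $c_{\#\#}=Y$.

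*Score at least $\Theta$ gives a satisfying tuple.* The first three counts must attain their bounds. Keep only the full columns and number them from 0. This deletes only symbols $\circ$, so word 1 and the cores $2,\dots,k-1$ remain intact.

Every $\#$ shares a column with a $\#$ of word 1, and thus lies at a multiple of $p$. A gadget of word $k$ now has a length that is a positive multiple of $p$ and less than $2p$. So its length is $p$. Its initial $\#$ and the next $\#$ are paired with symbols $\#$ of all other words. Hence it lies exactly over one gadget of each of them.

It follows that no $\bullet$ lies at a multiple of $p$. Thus $c_{\#\bullet}=0$, and so $c_{\bullet\bullet}\ge M-N+1$. By property 1, $c_{\bullet\bullet}$ is the number of symbols $\bullet$ of word $k$ that are paired with another $\bullet$. At most $N-1$ of them fail to be paired in this way. So in one of the $N$ gadgets of word $k$, none fails. By property 2, this gadget and those below it give a satisfying tuple.

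*Satisfiability.* A formula of size $s$ can be rebalanced to depth $O(\log s)$ in polynomial time [23]. Split its $m$ variables evenly into $k$ groups and list all assignments of each group, with $N=2^{\lceil m/k\rceil}$. Then $n^{k-\varepsilon}\le2^{(1-\varepsilon/k)m}s^{O(1)}$. ∎

The $k$-Orthogonal Vectors problem in dimension $q$ is a case of $k$-Formula with $\Delta=O(\log q)$. An $O(n^{k-\varepsilon})$-time algorithm would therefore also solve it in time $N^{k-\varepsilon}q^{O(1)}$.

Because of the gap $2/k$, Theorem 3 also applies to computing $F^*$ up to an inverse polynomial error. For that task, the rounding remark in Section 4 shows that the upper and lower bounds match in bit complexity as well.

## 6 A Lower Bound for High-Dimensional Data

A thin box has $2k-1$ degrees of freedom. We show that in high dimension each of them can select a vertex of a graph.

**Theorem 4.** *Fix $k\ge2$ and let $r=2k-1$. Given a graph on $N\ge3$ vertices, one can construct in time $\tilde O(N^2)$ a number $\theta$ and a Weighted DTW-Mean instance with $k$ series, $n=3N$, and $d=O(N)$, such that $F^*\le\theta$ exactly if the graph has an $r$-clique. All coordinates and weights are integers of absolute value $N^{O(1)}$.*

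*Proof.* Let the vertex set be $[N]$. We first define vectors $p_a(u)$ for $a\in[r]$ and $u\in[N]$. Reserve $N$ coordinates for each pair $a<b$. In these coordinates:

- $p_a(u)$ is the $u$-th unit vector;
- $p_b(v)$ is $1$ at the neighbors of $v$ and $-1$ elsewhere;
- the vectors $p_c(\cdot)$ with $c\ne a,b$ vanish.

Then $\|p_a(u)\|$ does not depend on $u$. For $a\ne b$, the product $\langle p_a(u),p_b(v)\rangle$ is $1$ if $u,v$ are adjacent and $-1$ otherwise.

*The instance.* Let $\Lambda$ and $K$ be large integers, fixed below. Series $k$ has weight $K$ and equals $(y_1,\dots,y_{3N})$. For $u\in[N]$ and $c\in[3]$, the element $y_{3u-3+c}$ has *type* $c$. Each series $j<k$ has weight 1 and equals $(0,K\xi^j_1,\dots,K\xi^j_{2N+1},0)$.

The vectors $y_t$ and $\xi^j_i$ have four groups of coordinates, described next. Unspecified entries are zero, and group $g$ is multiplied by $\Lambda^{4-g}$.

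1. There is one coordinate, in which $y_t$ equals $t\bmod2$.
2. There are three coordinates. In the $c$-th one, the elements $y_t$ of type $c$ and the *$c$-anchors* $\xi^j_{(c-1)N+1}$ equal 1.
3. For each $j<k$ and $i\in[2N]$, there is a coordinate in which $\xi^j_i$ and $\xi^j_{i+1}$ equal 1.
4. In the last group, $y_{3u-1}=-p_r(u)$. The vectors $\xi^j_i$ are given by their prefix sums: for $u\in[N]$,
$$\sum_{i\le u}\xi^j_i=p_{2j-1}(u),\qquad\sum_{i\le N+u}\xi^j_i=-p_{2j}(u),\qquad\sum_{i\le2N+1}\xi^j_i=0.$$

*The cost of a chain.* Consider a box that contains $q$ elements $y_t$ with sum $Y$, and $m$ elements of the other series. Let $\Xi$ be the sum of the vectors $\xi$ belonging to the latter. By (1),
$$\frac{\sigma}{K}=K\sum\|\xi\|^2+\Bigl(\sum\|y_t\|^2-\frac{\|Y+\Xi\|^2}{q}\Bigr)+\frac{m\,\|Y+\Xi\|^2}{q(Kq+m)}.$$
The bracket is additive over coordinates. Summing over a strict chain gives
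$$\frac{\text{cost}}{K}=K\varphi_0+\Lambda^6\varphi_1+\Lambda^4\varphi_2+\Lambda^2\varphi_3+\varphi_4+\epsilon.$$
Here $\varphi_0$ is the total of the integers $\sum\|\xi\|^2$. For $g\ge1$, the term $\varphi_g$ is the total of the brackets in the unscaled group $g$. Finally, $\epsilon\ge0$ is the total of the last terms.

A strict chain has at most $kn$ boxes. So $|\varphi_1|,\dots,|\varphi_4|$ are bounded by a positive integer $\Gamma=N^{O(1)}$ that does not depend on $\Lambda$ or $K$. Put $\Lambda=4\Gamma$. Then choose $K=N^{O(1)}$ so that $K>10\Gamma\Lambda^6$ and $\epsilon<1$ for all strict chains.

We minimize $\varphi_0,\dots,\varphi_3$ in turn, each subject to the earlier ones being minimal. At each stage, a nonminimal value exceeds the minimum by at least $1/2$. By the choice of $\Lambda$ and $K$, an optimal strict chain therefore attains all four minima.

- The integer $\varphi_0$ is minimal exactly if no $\xi^j_i$ lies in two boxes.
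- We have $\varphi_1=0$ if every box contains a single $y_t$, and $\varphi_1\ge1/2$ otherwise. In the former case, every bracket equals the integer $-\|\Xi\|^2-2\langle Y,\Xi\rangle$.
- A box with $s$ of the $c$-anchors contributes $-s^2$ to $\varphi_2$, and a further $-2s$ if its $y_t$ has type $c$. So $\varphi_2$ is minimal exactly if, for each $c$, all $c$-anchors lie in one box whose $y_t$ has type $c$.
- Two neighbors $\xi^j_i,\xi^j_{i+1}$ contribute $-4$ to $\varphi_3$ if they share a box, and $-2$ otherwise. So $\varphi_3$ is minimal exactly if the three anchor boxes contain all vectors $\xi^j_i$.

A chain with these four properties determines $u_1,\dots,u_r\in[N]$. Series $j<k$ is cut after $\xi^j_{u_{2j-1}}$ and after $\xi^j_{N+u_{2j}}$, and the middle anchor box contains $y_{3u_r-1}$.

Conversely, every tuple arises from such a chain. Use one box for each $y_t$, and let the boxes of $y_{3u_r-2},y_{3u_r-1},y_{3u_r}$ be the anchor boxes. Put the leading zeros into all boxes up to and including the first anchor box. Put the trailing zeros into all boxes from the third anchor box on.

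*The clique.* Let $A=\sum_{j<k}p_{2j-1}(u_{2j-1})$ and $B=\sum_{j<k}p_{2j}(u_{2j})$. In group 4, the three anchor boxes have $\Xi=A$, $\Xi=-(A+B)$, and $\Xi=B$. All other boxes contribute zero. Hence
$$-\varphi_4=\|A\|^2+\|A+B\|^2+\|B\|^2+2\langle p_r(u_r),A+B\rangle=\text{const}+\sum_{a<b}\kappa_{ab}\langle p_a(u_a),p_b(u_b)\rangle,$$
with fixed coefficients $\kappa_{ab}\in\{2,4\}$.

If the tuple is a clique, then all these inner products equal 1. Otherwise, $\varphi_4$ is larger by at least 4. Let $\theta$ be the cost obtained from the explicit minima of $\varphi_0,\dots,\varphi_3$, the clique value of $\varphi_4$, and $\epsilon=1$. Then $F^*\le\theta$ exactly if an $r$-clique exists. ∎

On these instances, part 1 of Theorem 1 uses $O(N^r)$ operations. Any polynomial improvement thus beats exhaustive search for $r$-cliques. The classical way to do that is fast matrix multiplication, which is also the tool behind Theorem 2.

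## 7 Conclusion

We improved the exponent $2k+1$ of exact mean computation in every dimension. For univariate data, the exponent is exactly $k$, unless formula satisfiability admits an exponential speedup.

Several gaps remain. For planar curves with uniform weights, our bounds place the exponent between $k$ and $k+1$. For fixed $d\ge3$, we do not know whether $n^{k+O(1)}$ operations suffice on rational data. In high dimension, we do not know whether the coefficient $(1+\omega)/2$ in Theorem 2 can be lowered. Finally, the instances of Theorem 3 use only five distinct values, but these values grow with $n$. It would be interesting to obtain the same lower bound over a fixed set of values.
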